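\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dQ}{d_{\mathrm{Q}}}
\newcommand{\dN}{d_{\mathrm{NNM}}}

\begin{document}

\title{A short proof of the exponential gap between quantum and probabilistic models of rating data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table of ratings can be described by a \emph{probabilistic model} or by a \emph{quantum model}. Stark showed that the first kind of model may need exponentially higher dimension than the second. His proof imports a Fourier-analytic separation from communication complexity. Here we give a short direct proof, using a different dataset. Firstly, users with opposite opinions about an item correspond to orthogonal vectors, so the quantum model is exact. Secondly, the coordinates of a random item are independent, so the lower bound for probabilistic models is a single second-moment computation. The only results we quote are the inequalities of Cauchy--Schwarz, Jensen, Pinsker and Hoeffding. The proof covers every error level below $1/2$, including zero. As a supplement, we show that Stark's two compression theorems already hold for probabilistic models.
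\end{abstract}

%%%%%
\section{Introduction}

A recommender system assigns a representation to every user and every item, and it predicts ratings from these representations. In~\cite{stark}, Stark compares two choices. In a \emph{normalized nonnegative model} (NNM), users are probability vectors. In a \emph{quantum model}, users are density matrices. The main theoretical result of that paper~\cite[Theorem~3]{stark} concerns the smallest dimensions $\dN$ and $\dQ$ in which a dataset can be fitted. It says that $\dQ\le\dN$ for all datasets, and that suitable datasets satisfy
\begin{equation}\label{eq:gap}
	\log_2 \dQ=\mathcal{O}(\log n),\qquad \log_2 \dN=\Theta(\sqrt n).
\end{equation}
The proof in~\cite{stark} translates models into communication protocols. The difficulty then lies in a theorem of Gavinsky, Kempe, Kerenidis, Raz and de Wolf on hidden matchings~\cite{gkkrw}. We prove the whole statement from scratch. Three points make the proof short.

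\begin{itemize}
\item	\emph{Independent coordinates replace matchings.} A user is a string. An item sends each coordinate to one of $n$ blocks, and it specifies a string up to one unknown shift per block. For fixed shifts, two users attached to the same random item form a sequence of independent pairs of symbols. Typically, the two symbols of a pair have correlation of order $1/\sqrt n$.
\item	\emph{One inequality, used once, gives the lower bound.} The second moment we need is a correlation between two such strings. Lemma~\ref{lem:corr} bounds it directly, and we prove that lemma in a few lines. No Fourier expansion, counting of matchings or conditioning on partial information is involved.
\item	\emph{The upper bounds need no protocols.} The quantum model is exact, so nothing has to be amplified. One extra user raises $\dN$ by at most one, so discarding users turns $\Omega(\sqrt n)$ into $\Theta(\sqrt n)$.
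\end{itemize}

The paper has three parts. Part~1 fixes definitions (sections~\ref{sec:notation} and~\ref{sec:prelim}). Part~2 introduces the dataset and reviews earlier proofs (sections~\ref{sec:data} and~\ref{sec:related}). Part~3 states the results and concludes (sections~\ref{sec:gap} to~\ref{sec:conclusion}). The complete proof of the gap is in appendix~\ref{app:gap}.

%%%%%
\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and $\ZZ_6$ stands for the integers modulo $6$. A \emph{dataset} consists of finitely many users $u$, finitely many items $i$, a set $\Gamma$ of user-item pairs, and a rating $R_{ui}\in[Z]$ for each $(u,i)\in\Gamma$. Here $Z\ge2$. We read the ratings $1$ and $2$ as `like' and `dislike'. The symbol $\delta_{z,z'}$ is the Kronecker delta, $\vec e_j$ is a standard basis vector, and $\|\vec v\|_1=\sum_j|v_j|$. Unless we say otherwise, random elements of finite sets are uniform and independent.

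%%%%%
\section{Preliminaries}\label{sec:prelim}

We use the two model classes of~\cite{stark}. An NNM of dimension $d$ gives each user a probability vector $\vec p_u\in\mathbb{R}^d_+$, and each item vectors $\vec E_{i1},\dots,\vec E_{iZ}\in\mathbb{R}_+^d$ that sum to $(1,\dots,1)^T$. It predicts rating $z$ with probability $\vec E_{iz}^T\vec p_u$. A quantum model of dimension $d$ gives each user a positive semidefinite matrix $\rho_u\in\mathbb{C}^{d\times d}$ of trace one, and each item positive semidefinite matrices $E_{i1},\dots,E_{iZ}$ that sum to the identity $\mathbb{I}$. It predicts rating $z$ with probability $\tr(\rho_uE_{iz})$.

Fix $\varepsilon\in[0,1/2)$. A model \emph{fits} a dataset if its predicted probabilities are within $\varepsilon$ of $\delta_{z,R_{ui}}$ for all $(u,i)\in\Gamma$ and all $z$. It is \emph{exact} if they equal $\delta_{z,R_{ui}}$. We let $\dN$ and $\dQ$ be the least dimensions of a fitting NNM and of a fitting quantum model.\footnote{The displayed definitions in~\cite{stark} have tolerance $1-\varepsilon$, while the proof there works with error probability $\varepsilon$. We take the former to be a misprint, since the one-dimensional uniform prediction meets that tolerance whenever $\varepsilon\le1/Z$. Appendix~\ref{app:literal} shows that our proof also gives the literal version in the remaining case $\varepsilon>1/Z$.}

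Besides the inequalities of Cauchy--Schwarz and Jensen, we use two textbook facts~\cite{blm}.
\begin{itemize}
\item	\emph{Pinsker's inequality.} If $f\ge0$ and $\EE f=1$, then $\EE[f\ln f]\ge\frac12(\EE|f-1|)^2$.
\item	\emph{Hoeffding's inequality.} The average of $n$ independent $[0,1]$-valued random variables differs from its mean by more than $r$ with probability at most $2e^{-2nr^2}$.
\end{itemize}

%%%%%
\section{Block datasets}\label{sec:data}

Let $N=n^2$, and let $\zeta$ be a primitive sixth root of unity. A map $\sigma:[N]\to[n]$ divides $[N]$ into the \emph{blocks} $\sigma^{-1}(1),\dots,\sigma^{-1}(n)$. For $y\in\ZZ_6^n$, the string $y^\sigma:=(y_{\sigma(1)},\dots,y_{\sigma(N)})$ is constant on every block.

Call $\sigma$ \emph{admissible} if no block has exactly one element. In that case we cut each block into pairs and triples in some fixed way. We write $0,3$ on every pair and $0,2,4$ on every triple. Since $1+\zeta^3=1+\zeta^2+\zeta^4=0$, the resulting string $\theta=\theta(\sigma)\in\ZZ_6^N$ satisfies
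\begin{equation}\label{eq:theta}
	\sum_{k\in\sigma^{-1}(l)}\zeta^{\theta_k}=0\qquad\text{for all }l\in[n].
\end{equation}

The users of the \emph{$n$-block dataset} are the strings $u\in\ZZ_6^N$. Its items are the pairs $i=(\sigma,w)$ with $\sigma$ admissible and $w\in\ZZ_6^N$. The known ratings are
\begin{equation}\label{eq:ratings}
	R_{ui}=\begin{cases}
		1,&\text{if $u=w+y^\sigma$ for some $y\in\ZZ_6^n$},\\
		2,&\text{if $u=w+\theta+y^\sigma$ for some $y\in\ZZ_6^n$}.
	\end{cases}
\end{equation}
The two cases exclude each other because $\theta$ is not constant on any nonempty block.

\emph{Example.} Take $n=2$, $\sigma=(1,1,2,2)$, $\theta=(0,3,0,3)$ and $w=0$. This item is liked by the users $(a,a,b,b)$ and disliked by the users $(a,a+3,b,b+3)$.

%%%%%
\section{Related work}\label{sec:related}

{\bf Hidden matchings.} Fitting a binary dataset amounts to giving a one-way protocol for a partial Boolean function~\cite{stark}. Bar-Yossef, Jayram and Kerenidis~\cite{bjk} introduced hidden matchings and obtained an exponential gap for a relation. Gavinsky et al.~\cite{gkkrw} obtained one for a partial function, and theirs is the work closest to ours. From these papers we take the encoding of a string in phases, the idea of testing differences of coordinates, and the passage from an $\ell_1$-distance to a second moment. In~\cite{gkkrw} the second moment is expanded in the Fourier basis, and the weight of each level is found by counting matchings. Low levels are then bounded by the inequality of Kahn, Kalai and Linial~\cite{kkl}, and high levels by Parseval's identity. Montanaro's variant~\cite{montanaro} also requires estimates for Krawtchouk polynomials.

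Recently, Bun, Doriguello, Kallaugher and Voronova~\cite{bdkv} treated general predicates on blocks of a fixed size. Specialized to matchings, their argument is the other short route to~\eqref{eq:gap} that we know. It reveals one parity at a time, applies the chain rule for relative entropy, and bounds each conditional bias by a Fourier level inequality. Both~\cite{gkkrw} and~\cite{bdkv} quote hypercontractivity, and most of their work lies in reducing the problem to it. For block datasets the reduction is the expansion of a square, and we prove the inequality to which it leads.

{\bf Vectors in subspaces.} Our quantum model is the standard one for the vector-in-subspace problem of Kremer and Raz~\cite{kremer,raz}. Klartag and Regev~\cite{kr} proved a lower bound for that problem by showing that a random subspace samples large sets well. Our lower bound is a discrete statement of the same kind. Wang~\cite{wang} recently obtained the optimal bound. These two results hold even for interactive protocols, which we do not treat, and they rely on harmonic analysis on the sphere.

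{\bf Zero error.} A gap at $\varepsilon=0$ goes back to Buhrman, Cleve and Wigderson~\cite{bcw}, who used the Frankl--R\"odl theorem. Havl\'{\i}\v{c}ek and Barrett~\cite{hb} gave a simple zero-error separation for a relation. Both gaps vanish once the classical side may err.

{\bf Correlation inequalities.} Lemma~\ref{lem:corr} is a hypercontractive inequality in two-function form, and we claim no novelty for inequalities of this type; see Bonami~\cite{bonami} and Ahlswede and G\'acs~\cite{ag}. Their link with entropy is well known~\cite{ag,friedgut}. The induction in our proof is the standard one~\cite[Section~9.4]{odonnell}. Our contribution is a dataset for which so simple an instance, applied directly, gives the entire lower bound.

%%%%%
\section{The dimension gap}\label{sec:gap}

The following theorem contains~\cite[Theorem~3]{stark}. Its proof is in appendix~\ref{app:gap}.

\begin{theorem}\label{thm:gap}
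	Let $\varepsilon\in[0,1/2)$. Every dataset satisfies $\dQ\le\dN$. For every $n\ge5$, the $n$-block dataset restricted to a suitable set of users has an exact quantum model of dimension $n^2$ and satisfies
	\[
		\dN=\Bigl\lceil\exp\Bigl(\frac{(1-2\varepsilon)^2}{1200}\sqrt n\Bigr)\Bigr\rceil .
	\]
	In particular, $\log_2\dQ=\mathcal{O}(\log n)$ and $\log_2\dN=\Theta(\sqrt n)$.
\end{theorem}

The idea of the lower bound is as follows. Given an NNM of dimension $d$, average the vectors $\vec p_u$ over the users who like an item, and also over those who dislike it. If the NNM fits, the two averages are far apart. Hence they cannot both be close to the average over all users. On the other hand, the mean square deviation of such an average involves only two users at a time. If their symbols have correlation $t$, they contribute at most $d^{2t}-1$. Since $t$ is of order $1/\sqrt n$, this forces $\ln d$ to be at least of order $\sqrt n$.

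%%%%%
\section{Compression within the class of NNMs}\label{sec:compression}

This section is a supplement and plays no role in Theorem~\ref{thm:gap}. It covers the other two theorems in the body of~\cite{stark}, which are derived there from a compression theorem for quantum models. Call a $D$-dimensional NNM \emph{$s$-sparse} if every item $i$ has a rating $z_i$ and a set $S_i\subseteq[D]$ with $|S_i|\le s$ such that $(\vec E_{iz_i})_j=1$ for all $j\notin S_i$.

\begin{theorem}\label{thm:compress}
	Let $D\ge2$, $s\ge1$ and $0<\eta\le1/2$. For every $s$-sparse NNM of dimension $D$ there is an NNM of dimension $\mathcal{O}(s^2\eta^{-2}\ln D)$ that reproduces all of its predicted probabilities to within $\eta$.
\end{theorem}

The proof, in appendix~\ref{app:compress}, is the usual fingerprinting argument for testing equality~\cite{kn}. The pseudo sparse NNMs of~\cite{stark} are $s$-sparse with $s=\mathcal{O}(1)$, and NNMs are diagonal quantum models. This gives~\cite[Theorem~1]{stark}.

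If each item has at most $s$ ratings, then $\vec p_u=\vec e_u$ extends to an exact $s$-sparse NNM, where $S_i$ is the set of users who rated $i$. This gives~\cite[Theorem~2]{stark}. It also shows that the same result holds for NNMs, which is left open in a footnote of~\cite{stark}.

%%%%%
\section{Conclusion}\label{sec:conclusion}

Block datasets have two properties that together yield the exponential gap. Users with opposite opinions are \emph{orthogonal}, which is all that a quantum model needs. Users with the same opinion are only \emph{weakly correlated}, coordinate by coordinate, which defeats every NNM of low dimension. The constant in Theorem~\ref{thm:gap} is not optimized, and neither is the choice $N=n^2$. The lower bound uses $N$ only to make half of all maps $\sigma$ admissible, and $N=\lceil2n\ln n\rceil$ achieves this for large $n$.

\appendix

%%%%%
\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

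Placing the vectors of an NNM on the diagonals of matrices gives a quantum model with the same predictions. Hence $\dQ\le\dN$. For the second claim we need one lemma.

\begin{lemma}\label{lem:corr}
	Let $A$ be a finite set and let $0\le t<1$. Let $(a_1,b_1),\dots,(a_N,b_N)$ be independent copies of a pair whose two components are each uniform on $A$ and satisfy
	\[
		\bigl|\,|A|^2\,\PP[a_1=c,\,b_1=c']-1\bigr|\le t\qquad\text{for all }c,c'\in A.
	\]
	Then all functions $F,G:A^N\to[0,\infty)$ satisfy
	\[
		\EE\bigl[(F(a)G(b))^{1-t}\bigr]\le(\EE F\cdot\EE G)^{1-t}.
	\]
\end{lemma}

\begin{proof}
Let $N=1$. We may assume that neither function vanishes identically. Rescale them so that $f=F^{1-t}$ and $g=G^{1-t}$ have mean one, and put $\alpha=\EE|f-1|$ and $\beta=\EE|g-1|$. Then
\[
	\EE[f(a)g(b)]=1+\sum_{c,c'}\Bigl(\PP[a=c,\,b=c']-\frac1{|A|^2}\Bigr)(f(c)-1)(g(c')-1)\le1+t\alpha\beta .
\]
Jensen's inequality for the probability density $f$, followed by Pinsker's inequality, gives
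\[
	(1-t)\ln\EE F=(1-t)\ln\EE\bigl[f\cdot f^{t/(1-t)}\bigr]\ge t\,\EE[f\ln f]\ge t\alpha^2/2 .
\]
The same holds for $G$ and $\beta$. Therefore $(\EE F\cdot\EE G)^{1-t}\ge e^{t(\alpha^2+\beta^2)/2}\ge1+t\alpha\beta$.

For $N>1$, let $\bar F(c)$ and $\bar G(c)$ be the means of $F$ and $G$ over the strings with last symbol $c$. By induction, the expectation conditioned on $(a_N,b_N)$ is at most $(\bar F(a_N)\bar G(b_N))^{1-t}$. Now apply the case $N=1$ to $\bar F$ and $\bar G$.
\end{proof}

\paragraph{The quantum model.}
Assign to user $u$ the unit vector $\psi_u=N^{-1/2}(\zeta^{u_1},\dots,\zeta^{u_N})^T$. If $u=w+y^\sigma$ likes the item $i=(\sigma,w)$ and $u'=w+\theta+x^\sigma$ dislikes it, then by~\eqref{eq:theta},
\[
	\psi_u^*\psi_{u'}=\frac1N\sum_{l\in[n]}\zeta^{x_l-y_l}\sum_{k\in\sigma^{-1}(l)}\zeta^{\theta_k}=0 .
\]
Let $E_{i1}$ be the orthogonal projector onto the span of the $\psi_u$ with $R_{ui}=1$. Together with $E_{i2}=\mathbb{I}-E_{i1}$, $E_{iz}=0$ for $z>2$, and $\rho_u=\psi_u\psi_u^*$, this is an exact model of dimension $N=n^2$.

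\paragraph{The lower bound.}
Suppose that an NNM of dimension $d$ fits the $n$-block dataset, and put $\kappa=1-2\varepsilon$. For every map $\sigma:[N]\to[n]$, admissible or not, and every $w\in\ZZ_6^N$, define the probability vectors
\[
	\vec m(\sigma,w)=\EE_y\,\vec p_{w+y^\sigma},\qquad \vec q=\EE_u\,\vec p_u=\EE_w\,\vec m(\sigma,w).
\]
Coordinates with $q_j=0$ can be deleted from the model, so we assume that there are none. We show in three steps that $\ln d\ge\kappa^2\sqrt n/1200$.

\medskip
\emph{Step 1: the vector $\vec m$ must fluctuate.} Let $i=(\sigma,w)$ be an item. By~\eqref{eq:ratings}, $\vec E_{i1}^T\vec m(\sigma,w)\ge1-\varepsilon$ and $\vec E_{i1}^T\vec m(\sigma,w+\theta)\le\varepsilon$. The entries of $\vec E_{i1}$ lie in $[0,1]$, so
\[
	2\kappa\le\|\vec m(\sigma,w)-\vec m(\sigma,w+\theta)\|_1\le\|\vec m(\sigma,w)-\vec q\,\|_1+\|\vec m(\sigma,w+\theta)-\vec q\,\|_1 .
\]
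Averaging over $w$ yields
\begin{equation}\label{eq:far}
	\EE_w\|\vec m(\sigma,w)-\vec q\,\|_1\ge\kappa\qquad\text{for every admissible }\sigma .
\end{equation}
From now on, $\sigma$ is uniform among \emph{all} maps $[N]\to[n]$. It fails to be admissible with probability at most $N(1-1/n)^{N-1}\le n^2e^{1-n}<1/2$, because $n\ge5$. By~\eqref{eq:far}, Cauchy--Schwarz and $\sum_jq_j=1$,
\begin{equation}\label{eq:lower}
	\frac{\kappa^2}4\le\bigl(\EE\|\vec m-\vec q\,\|_1\bigr)^2\le\sum_{j=1}^d\frac{\EE[(m_j-q_j)^2]}{q_j}=\sum_{j=1}^d\frac{\EE[m_j^2]}{q_j}-1 .
\end{equation}

\emph{Step 2: the second moment.} Write $F_j(u)=(\vec p_u)_j$, so that $0\le F_j\le1$ and $\EE F_j=q_j$. Expanding the square with independent $x,y\in\ZZ_6^n$ gives
\[
	\EE[m_j^2]=\EE_{x,y}\,\EE_{\sigma,w}\bigl[F_j(a)F_j(b)\bigr],\qquad\text{where }a=w+x^\sigma,\quad b=w+y^\sigma .
\]
Fix $x$ and $y$. Let $\nu(c)$ be the fraction of indices $l\in[n]$ with $y_l-x_l=c$, and put
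\[
	t=t(x,y)=\max_{c\in\ZZ_6}|6\nu(c)-1| .
\]
The pair $(a_k,b_k)$ depends only on $(w_k,\sigma(k))$, so these $N$ pairs are independent. Both components are uniform, and $36\,\PP[a_k=c,\,b_k=c']=6\nu(c'-c)$ is within $t$ of $1$.

If $t\le1/2$, then Lemma~\ref{lem:corr} and $F_j\le F_j^{1-t}$ give $\EE_{\sigma,w}[F_j(a)F_j(b)]\le q_j^{2-2t}$. Moreover $\sum_jq_j^{1-2t}\le d^{2t}$ by concavity. If $t>1/2$, we use the trivial bound $\EE_{\sigma,w}[F_j(a)F_j(b)]\le q_j$ and $d\le d^{2t}$. In both cases $\sum_j\EE_{\sigma,w}[F_j(a)F_j(b)]/q_j\le d^{2t}$. Thus~\eqref{eq:lower} implies
\begin{equation}\label{eq:key}
	\frac{\kappa^2}{4}\le\EE_{x,y}\bigl[d^{2t}\bigr]-1 .
\end{equation}

\emph{Step 3: the correlation $t$ is small.} Put $s=t\sqrt n/3$ and $\gamma=6\ln(d)/\sqrt n$, so that $d^{2t}=e^{\gamma s}$. Each $\nu(c)$ is an average of $n$ independent indicators with mean $1/6$. The event $s>r$ means that $|\nu(c)-1/6|>r/(2\sqrt n)$ for one of the six symbols $c$. By Hoeffding's inequality, $\PP[s>r]\le12e^{-r^2/2}$. If $\gamma\le1$, then~\eqref{eq:key} and convexity give
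\[
	\frac{\kappa^2}4\le\EE[e^{\gamma s}-1]\le\gamma\,\EE[e^s-1]=\gamma\int_0^\infty e^r\,\PP[s>r]\,dr\le12\sqrt{2\pi e}\;\gamma\le50\gamma .
\]
Hence $\gamma\ge\kappa^2/200$, and this is also true if $\gamma>1$. We conclude that $\ln d\ge\kappa^2\sqrt n/1200$.

\paragraph{The matching upper bound.}
Adding a user $u$ to a dataset raises $\dN$ by at most one. Indeed, take a fitting NNM of dimension $d$, append a zero to all old user vectors, and set $\vec p_u=\vec e_{d+1}$. Append the entry $\delta_{z,R_{ui}}$ to $\vec E_{iz}$, or the entry $\delta_{z,1}$ if $u$ has not rated $i$. The new NNM fits the enlarged dataset.

Now insert the users of the $n$-block dataset one at a time. With one user, $\dN=1$. With all users, $\dN\ge\lceil\exp(\kappa^2\sqrt n/1200)\rceil$. So at some stage $\dN$ equals this integer. The quantum model above remains exact for the users present at that stage. This proves Theorem~\ref{thm:gap}.\qed

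%%%%%
\section{Proof of Theorem~\ref{thm:compress}}\label{app:compress}

Let $r=\lceil2s/\eta\rceil$ and $\ell=\lceil6r\ln D\rceil$. By the Chernoff bound, two random words in $[r]^\ell$ agree in at least $2\ell/r$ positions with probability at most $e^{-\ell/(3r)}\le D^{-2}$. Hence there are words $c_1,\dots,c_D\in[r]^\ell$, any two of which agree in at most a fraction $\eta/s$ of the positions.

The coordinates of the new NNM are the pairs $(k,a)\in[\ell]\times[r]$. Its dimension is $\ell r=\mathcal{O}(s^2\eta^{-2}\ln D)$. The new vector of user $u$ is the distribution of $(k,c_j(k))$, where $j$ is drawn from $\vec p_u$ and $k$ is uniform. We set $(\vec E'_{iz})_{(k,a)}=(\vec E_{iz})_{j'}$ for the least $j'\in S_i$ with $c_{j'}(k)=a$. If there is no such $j'$, we set $(\vec E'_{iz})_{(k,a)}=\delta_{z,z_i}$. These entries are nonnegative, and they sum to one over $z$.

Fix $i$ and $j$. For all but at most a fraction $\eta$ of the positions $k$, no $j'\in S_i\setminus\{j\}$ has $c_{j'}(k)=c_j(k)$. At those positions $(\vec E'_{iz})_{(k,c_j(k))}=(\vec E_{iz})_j$, whether or not $j\in S_i$. All entries lie in $[0,1]$, so averaging over $k$ and $j$ shows that each predicted probability changes by at most $\eta$.\qed

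%%%%%
\section{The tolerance $1-\varepsilon$}\label{app:literal}

Tolerance $1-\varepsilon$ only asks that each known rating be predicted with probability at least $\varepsilon$. For fixed $Z$ and $\varepsilon>1/Z$, the gap~\eqref{eq:gap} holds in this sense too, after the following changes.

Replace $6$ by $Z(Z+1)$. Call $\sigma$ admissible if all blocks have at least $Z^2$ elements. Blocks have expected size $n$, so by the Chernoff bound at least half of all maps are admissible for large $n$. Cut each block into pieces of size $Z$ or $Z+1$. On a piece of size $b$, let $\zeta^{\theta_k}$ run through the $b$-th roots of unity. Then~\eqref{eq:theta} holds for $h\theta$ whenever $0<|h|<Z$. Let the users $w+(z-1)\theta+y^\sigma$ give rating $z$ to the item $(\sigma,w)$. These $Z$ groups span mutually orthogonal subspaces, so there is again an exact quantum model of dimension $n^2$.

For an NNM that meets the tolerance, $\sum_z\vec E_{iz}^T\vec q=1$ implies
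\[
	Z\varepsilon-1\le\sum_{z}\vec E_{iz}^T\bigl(\vec m(\sigma,w+(z-1)\theta)-\vec q\,\bigr)\le\sum_z\|\vec m(\sigma,w+(z-1)\theta)-\vec q\,\|_1 .
\]
Averaging over $w$ gives~\eqref{eq:far} with $\kappa=\varepsilon-1/Z$. The rest of appendix~\ref{app:gap} applies unchanged, except that the constants in Step~3 now depend on $Z$.

%%%%%
\begin{thebibliography}{99}

\bibitem{stark} C.~J. Stark. Recommender systems inspired by the structure of quantum theory. arXiv:1601.06035, 2016.

\bibitem{gkkrw} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz and R.~de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. \emph{SIAM J. Comput.} 38, 2008. arXiv:quant-ph/0611209.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bjk} Z.~Bar-Yossef, T.~S. Jayram and I.~Kerenidis. Exponential separation of quantum and classical one-way communication complexity. In \emph{Proc. STOC}, 2004.

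\bibitem{kkl} J.~Kahn, G.~Kalai and N.~Linial. The influence of variables on Boolean functions. In \emph{Proc. FOCS}, 1988.

\bibitem{montanaro} A.~Montanaro. A new exponential separation between quantum and classical one-way communication complexity. arXiv:1007.3587, 2010.

\bibitem{bdkv} M.~Bun, J.~F. Doriguello, J.~Kallaugher and N.~Voronova. Characterizing quantum advantage for generalizations of the Boolean Hidden Matching problem. arXiv:2610.06789, 2026.

\bibitem{kremer} I.~Kremer. Quantum communication. Master's thesis, Hebrew University of Jerusalem, 1995.

\bibitem{raz} R.~Raz. Exponential separation of quantum and classical communication complexity. In \emph{Proc. STOC}, 1999.

\bibitem{kr} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. In \emph{Proc. STOC}, 2011. arXiv:1009.3640.

\bibitem{wang} C.~Wang. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052, 2026.

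\bibitem{bcw} H.~Buhrman, R.~Cleve and A.~Wigderson. Quantum vs.\ classical communication and computation. In \emph{Proc. STOC}, 1998.

\bibitem{hb} V.~Havl\'{\i}\v{c}ek and J.~Barrett. Simple communication complexity separation from quantum state antidistinguishability. arXiv:1911.01927, 2019.

\bibitem{bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 1970.

\bibitem{ag} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 1976.

\bibitem{friedgut} E.~Friedgut. An information-theoretic proof of a hypercontractive inequality. arXiv:1504.01506, 2015.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{kn} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

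\end{thebibliography}

\end{document}
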